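# Strong Unique Continuation at Moving Gevrey Walls and Conditional Error Bounds for Thin-Slab Velocimetry of Navier–Stokes Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velocimetry often records two velocity components in a thin slab and relies on a flow model to supply the rest. We study this inference for smooth solutions of the three-dimensional, time-dependent Navier–Stokes equations. The wall may move, and its shape and velocity are known and of Gevrey class near one point of the observation plane. If the plane is neither tangent nor perpendicular to the wall there, the in-plane velocity and its cross-slab derivative determine the flow in the whole vessel. No initial or inflow data, smallness, or time analyticity is required. Under an a priori Gevrey bound on the flow and on a divergence-free reconstruction, the interior error is at most $C\exp(-(\log 1/\varepsilon)^\gamma)$ for every $\gamma<1$, with $C$ independent of the slab half-thickness $b$. Here $\varepsilon$ is the sum of the equation residual, the wall misfit, and the root-mean-square slab error divided by $b$. Exact flows show that perpendicular contact cannot be admitted in general and that the division by $b$ is necessary. Both results rest on a three-cylinder inequality at the wall. It also yields strong unique continuation: two smooth flows coincide if their stresses on a Gevrey wall agree to infinite order at one point during a time interval.

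## 1. Introduction

Flow in the perivascular spaces of the brain is observed through particle tracks in a single thin slab, from which physics-informed networks reconstruct the three-dimensional velocity and pressure [2]. Toscano, Chai and Karniadakis [1] identified the possibility of flow modes that this slab cannot see. They added a cross-slab regularizer and proved an error bound for the resulting finite-dimensional linear problem. That bound assumes that the data control the kernel of the regularizer, and it retains a regularization bias. It therefore leaves open how much of the flow a thin slab determines.

Existing theory does not settle this question uniformly in the thickness. Uniqueness and stability are known when the full velocity is observed on an open set, or when Cauchy data are given on a fixed boundary patch [3–5]. Error estimates for physics-informed inversion start from such inequalities [6]. If the observation region touches the wall, incompressibility can supply a missing component [7]. For a slab of half-thickness $b$, however, this yields the full velocity only within distance $O(b)$ of the wall. Three-ball inequalities started at that scale have an exponent of order $1/\log(1/b)$, so they give no convergence when the data error is a fixed power of $b$.

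We show that the missing information is carried by the line where the observation plane meets the wall. There, the measurements and the no-slip condition determine the Taylor series of the flow. The argument uses the corner solutions of Moffatt [13], and it follows the idea that harmonic functions are determined on two hypersurfaces meeting at a suitable angle [12]. A Taylor series is useful only if strong unique continuation holds at the wall. This property is known for scalar elliptic and parabolic equations [8,9] and for plates in two dimensions [10]. To our knowledge it has not been established for time-dependent viscous flow, where the pressure has no boundary condition of its own and even local smoothing fails at the wall [11].

We prove it for smooth flows along Gevrey walls. The main step shows that a weighted solution cannot concentrate at a no-slip wall when the weight increases into the fluid. The wall can then be cut away, and an interior Carleman estimate completes the argument. For oblique contact this gives uniqueness and, under an a priori Gevrey bound, an error estimate with no coercivity hypothesis and no bias term.

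## 2. Results

### 2.1. An oblique plane determines the flow in the whole vessel

The fluid occupies a bounded open set $\mathcal Q\subset\mathbb R^3\times\mathbb R$ with connected time slices $\Omega(t)$. Near a point $(x_0,t_0)$, and in suitable Cartesian axes $x=(x',x_3)$, it is the region $x_3>g(x',t)$ above a wall patch $\Sigma$ through that point. A *flow* is a pair $(u,p)$, of class $C^\infty$ on $\mathcal Q\cup\Sigma$, such that

$$\partial_tu-\Delta u+u\cdot\nabla u+\nabla p=0,\qquad \operatorname{div}u=0,\qquad u|_\Sigma=u_\Sigma. \tag{1}$$

The viscosity has been scaled to one. Nothing is prescribed on the rest of the boundary or at an initial time.

A function is *Gevrey*, of order $s\ge1$ with bound $M$, if its derivatives of each order $n$ are bounded by $M^{n+1}n!^s$. For $s>1$ this class contains compactly supported functions. **Throughout the Results, $g$ and $u_\Sigma$ are fixed and Gevrey of some order.**

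Let $\Pi$ be a plane through $x_0$, let $z$ be the signed distance to it, and let $u_\parallel$ denote the two velocity components parallel to it. We assume that $\Pi$ meets the wall at $(x_0,t_0)$ at an angle $\alpha\in(0,\pi)$. Their intersection is the *contact line*, and the contact is *oblique* if $\alpha\ne\pi/2$.

**Theorem 1 (Identifiability).** *Two flows $(u,p)$ and $(\hat u,\hat p)$ satisfy $u=\hat u$ and $\nabla p=\nabla\hat p$ throughout $\Omega(t_0)$ in either of the following cases.*

*(a) The contact is oblique, and $u_\parallel=\hat u_\parallel$ and $\partial_zu_\parallel=\partial_z\hat u_\parallel$ on the fluid part of $\Pi$ in a space–time neighborhood of $(x_0,t_0)$.*

*(b) The number $\alpha/\pi$ is irrational and, in such a neighborhood, $u=\hat u$ on the fluid part of $\Pi$ and $\hat p-p$ depends only on $t$ along the contact line.*

The data in (a) are the first two Taylor terms of a two-component measurement across a thin slab. The data in (b) are stereoscopic velocimetry together with the pressure along one line of the wall. Irrational angles occur on every connected piece of the contact line along which the angle varies.

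### 2.2. The reconstruction error is bounded uniformly in the slab thickness

Now let $(\hat u,\hat p)$ be a reconstruction with $\operatorname{div}\hat u=0$, as provided by the vector potential used in [1]. It need not satisfy the other conditions in Eq. (1). Let $\mathcal R$ be its momentum residual. For $0<b\le1$, set

$$\eta=b^{-1/2}\|\hat u_\parallel-u_\parallel\|_{L^2(\mathcal Q\cap\{|z|<b\})},\qquad
\varepsilon=\|\mathcal R\|_{L^2(\mathcal Q)}+\|\hat u-u_\Sigma\|_{L^2(\Sigma)}+\frac\eta b .$$

The slab error $\eta$ is at most the achieved data misfit plus the measurement noise, both taken in the same norm.

**Theorem 2 (Error bound).** *Assume that the contact is oblique. Fix $s$, $M$, $\gamma\in(0,1)$, and a compact set $K\subset\Omega(t_0)$. There is a constant $C$, independent of $b$, with the following property. If a flow $(u,p)$ and a divergence-free reconstruction $(\hat u,\hat p)$ are Gevrey of order $s$ with bound $M$ on $\mathcal Q$, and $0<\varepsilon<1$, then*

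$$\sup_{x\in K}\bigl(|\hat u-u|+|\nabla\hat p-\nabla p|\bigr)(x,t_0)\le C\exp\bigl(-(\log1/\varepsilon)^\gamma\bigr). \tag{2}$$

This modulus is smaller than every negative power of $\log(1/\varepsilon)$, although it falls short of a power of $\varepsilon$.

### 2.3. The wall stress at one point determines the flow

**Theorem 3 (Strong unique continuation at the wall).** *Let $x_0(t)$ be a smooth path on the wall with $x_0(t_0)=x_0$. Suppose that, for every $t$ near $t_0$, the stress vectors of two flows agree to infinite order at $x_0(t)$ as functions on the wall. Then the flows coincide on $\Omega(t_0)$.*

Theorems 1 and 3 ask only that the flows be smooth. In particular, the unknown inflow may have any smooth time dependence.

### 2.4. Exact flows show that the conditions are needed

Perpendicular contact cannot be admitted in Theorem 1(a) or Theorem 2. In a straight pipe with $\Pi$ a cross-section, every Poiseuille flow has $u_\parallel\equiv0$.

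For the remaining conditions, take a half-ball above the fixed wall $x_3=0$, and let $z=x_3\cos\alpha-x_2\sin\alpha$. For every constant $A$,

$$u=A\,x_3z\,e_1,\qquad p=2A\,x_1\cos\alpha$$

is an exact flow whose velocity vanishes on the wall and on $\Pi$. At every angle, therefore, even three components on the plane can fail to determine the flow. The derivative in Theorem 1(a) and the pressure in Theorem 1(b) cannot be omitted.

The same flow differs from rest by order $|A|$ in the interior, while its slab error is of order $|A|b$. Hence $\eta/b\to0$ is the exact threshold for guaranteed convergence in Theorem 2.

Finally, if $k\alpha\in\pi\mathbb Z$ for an integer $k\ge1$, the flow $u=\operatorname{Im}(x_2+ix_3)^ke_1$, $p=0$ has zero data in Theorem 1(b). Irrationality is therefore needed there.

## 3. Discussion

For the continuum problem with oblique contact and a known Gevrey wall, no flow mode escapes the in-plane velocity and its first cross-slab derivative. Prior information is still needed for stability, but it enters Eq. (2) only through the constant. The proofs also cover the linear Stokes model of [1], on deleting the convective terms. They suggest a simple experimental rule: the imaging plane should meet the wall obliquely somewhere.

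Several limitations remain. The constants are not explicit, and the norms are integrals, so sparse tracks and collocation points require a separate quadrature estimate. Errors in the wall shape are not treated. We also do not decide whether Eq. (2) can be improved to a Hölder bound, or whether Theorem 3 holds for all $C^\infty$ walls.

## 4. Methods

### 4.1. Setup

Gradients are spatial. We write $U=(w,q)$ and $[U]_E=\||U|+|\nabla U|\|_{L^2(E)}$. Near a wall, every set is intersected with the fluid.

The difference $w=\hat u-u$, $q=\hat p-p$ satisfies

$$\partial_tw-\Delta w+\nabla q+\hat u\cdot\nabla w+w\cdot\nabla u=f,\qquad\operatorname{div}w=0, \tag{3}$$

with $f=\mathcal R$. Taking the divergence gives $\Delta q=\operatorname{div}f-\sum_{i,j}\partial_i(\hat u_j+u_j)\partial_jw_i$. We therefore call a smooth pair $U$ a *$\delta$-solution*, for $0\le\delta\le1$, if $\operatorname{div}w=0$, $w=0$ on the wall, $\|U\|_{C^2}\le M$, and

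$$|\partial_tw-\Delta w+\nabla q|+|\Delta q|\le M(|w|+|\nabla w|)+\delta. \tag{4}$$

After enlarging $M$, this notion is preserved by rotations, by smooth time-dependent translations, and by all the rescalings

$$U^{r,t_*}(x,t)=(w,rq)(rx,t_*+r^2t),\qquad 0<r\le1.$$

*Flattening* means the substitution $y=(x',x_3-g)$, $W=(w',w_3-\nabla'g\cdot w')$. It preserves the divergence. In flattened variables, wall values $h(y',t)$ have the divergence-free extension

$$(h',\ h_3-y_3\operatorname{div}'h'). \tag{5}$$

### 4.2. Propagation of smallness

Let $Z(r,T)=\{|x|<r,\ |t|<T\}$. The next two propositions are proved in Appendix A.

**Proposition 4 (Three cylinders at the wall).** *Let $0<\kappa\le1$, $\rho_0=12^{-1/\kappa}$, and $\rho_1=6^{-1/\kappa}$. There is $c_\kappa>0$ with the following property. If $g(0,t)=0$, $|\nabla'g|\le c_\kappa$, and $\|g\|_{C^4}\le M$, then every $\delta$-solution in $Z(1,1)$ satisfies*

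$$[U]_{Z(\rho_1,1/2)}\le C(\kappa,M)\bigl([U]_{Z(\rho_0,1)}+\delta\bigr)^{1/64}.$$

The exponent stays fixed while the ratio $\rho_1/\rho_0=2^{1/\kappa}$ becomes arbitrarily large. The interior counterpart is standard.

**Proposition 5 (Interior propagation).** *Let $D\subset\mathbb R^3$ be open and connected, $D_0\subset D$ a ball, $I$ an open interval, and $E\subset D\times I$ compact. Suppose that $U$ is smooth, $[U]_{D\times I}\le M$, and*

$$|\partial_tw-\Delta w|+|\Delta q|\le M(|U|+|\nabla U|)+F.$$

*Then $[U]_E\le C([U]_{D_0\times I}+\|F\|_{L^2})^c$, where $C,c>0$ depend only on $M$ and the sets.*

**Proposition 6 (Propagation from a shrinking patch).** *Let the wall and a path $x_0(t)$ on it be smooth for $t$ near $t_0$. Fix $\sigma\ge1$ and $\gamma\in(0,1)$. There are a neighborhood $\mathcal O$ of $(x_0(t_0),t_0)$ and a constant $C$ with the following property. If $\ell\ge1$, $U$ is an $e^{-\ell}$-solution, and*

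$$\||U|+|\nabla U|\|_{L^2(\Sigma\cap\{|x-x_0(t)|<\ell^{-\sigma}\})}\le e^{-\ell},$$

*then $[U]_{\mathcal O}\le C\exp(-\ell^\gamma)$.*

*Proof.* We may take $\ell$ large. Translate and rotate so that $t_0=0$, $x_0(t)=0$, and $\nabla'g(0,0)=0$. Choose $\kappa$ with $6\kappa\sigma<1-\gamma$, and put $r_i=r_02^{-i/\kappa}$. For small fixed $r_0$, Proposition 4 applies to $U^{r_i,t_*}$ whenever $|t_*|\le3r_0^2$. Define

$$m_i=e^{-\ell}+\sup\Bigl\{[U^{r_i,t_*}]_{Z(\rho_1,1/2)}:\ |t_*|\le r_0^2+\sum_{k<i}r_k^2\Bigr\}.$$

Since $\rho_0r_i=\rho_1r_{i+1}$, the small cylinder at scale $r_i$ is covered by boundedly many of the cylinders defining $m_{i+1}$. Hence $m_i\le Cm_{i+1}^{1/64}$.

Let $j$ be the first index with $r_j\le\ell^{-\sigma}/2$, and consider $U$ at scale $r_j$. Rescaling costs only a power of $\ell$, so the wall values of $U$ and $\nabla U$ have $L^2$ norm at most $h^2$, where $h=e^{-\ell/4}$. Let $\chi$ be a cutoff in $d=x_3-g$ that vanishes for $d\le h$ and equals one for $d\ge2h$. Taylor's formula in $x_3$ and the $C^2$ bound give

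$$\|h^{-2}|U|+h^{-1}|\nabla U|\|_{L^2(Z(1,1)\cap\{0<d<2h\})}\le Ch^{1/2}.$$

Thus $\chi U$, extended by zero, satisfies the hypotheses of Proposition 5 in the full cylinder, with $\|F\|_{L^2}\le Ch^{1/2}$. It vanishes in a ball below the wall, and $[(1-\chi)U]\le Ch^{1/2}$. Therefore $m_j\le Ce^{-c\ell}$.

Iteration gives $m_0\le C\exp(-c\ell\,64^{-j})$. Finally, $64^{-j}=(r_j/r_0)^{6\kappa}\ge c\ell^{-6\kappa\sigma}$, which proves the claim. ∎

### 4.3. Taylor series at the wall

**Proposition 7 (Tangential regularity).** *Let $g$ and $u_\Sigma$ be Gevrey, and let $h(x',t)$ be the wall trace of $\nabla u$ or $p$ for a flow. There are $C$ and $\sigma\ge1$ such that, on a neighborhood of $(x_0,t_0)$,*

$$\bigl\|\sup_{x'}|\partial_{x'}^nh|\bigr\|_{L^2_t}\le C^{n+1}n!^\sigma\qquad\text{for all }n.$$

The proof is in Appendix B.

Call a function *$\delta$-small* at a point if its derivatives of each order $n$ there are at most $\delta(n+2)^{C(n+1)}$, with $C$ independent of $\delta$. By the product and chain rules, this property survives differentiation, multiplication by Gevrey functions, and Gevrey changes of variables, with a larger $C$.

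**Proposition 8 (Contact line).** *Let $(w,q)$ be a smooth solution of Eq. (3) near a point of the contact line, with $w=0$ on the wall.*

*(i) Suppose that $f=0$, that the data in Theorem 1(a) or 1(b) vanish for $(w,q)$ near the point, and that the corresponding angle condition holds at the point. Then $w$ and $\nabla q$ vanish to infinite order there.*

*(ii) Suppose that $g,u,\hat u$ have fixed Gevrey bounds and that the angle lies in a fixed compact set of oblique angles. If $f$ and the traces of $w_\parallel$ and $\partial_zw_\parallel$ on $\Pi$ are $\delta$-small at the point, then so are $w$ and $\nabla q$.*

The proof is in Appendix C.

### 4.4. Proofs of the theorems

**Proof of Theorem 3.** The difference $U$ is a $0$-solution near $(x_0,t_0)$. Let $\nu$ be the inward unit normal. On the wall, $\nabla w$ is determined by $\partial_\nu w$, and $\partial_\nu w$ is tangential because $\operatorname{div}w=0$. The stress difference is $\partial_\nu w-q\nu$. Hence the traces of $\nabla w$ and $q$ vanish to infinite order at $x_0(t)$.

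The trace of $\nabla q$ is obtained from these traces by a first-order operator in $x'$ with Gevrey coefficients. This is clear for its tangential part. For its normal part, use Eq. (3), the wall identity $\partial_tw=-g_t\partial_3w$, and the fact that $\nu\cdot\Delta w=-\nu\cdot\operatorname{curl}\operatorname{curl}w$ contains only tangential derivatives of $\operatorname{curl}w$.

By Proposition 7 and Taylor's formula, the traces of $U$ and $\nabla U$ on the patch of radius $\rho$ have $L^2$ norm at most $C(C\rho n^\sigma)^n$ for every $n\ge1$. With $\rho=\ell^{-\sigma-1}$ and $n=\lceil\ell\rceil$, this is at most $e^{-\ell}$ for large $\ell$. Letting $\ell\to\infty$ in Proposition 6 gives $U=0$ in $\mathcal O$. Since $\Omega(t_0)$ is connected, Proposition 5 gives $U=0$ on all of it. ∎

**Proof of Theorem 1.** In case (a), the contact remains oblique near $(x_0,t_0)$. Choose a smooth path $x_0(t)$ on the contact line, and subtract a function of time from $\hat p$ so that $q(x_0(t),t)=0$. Proposition 8(i) then supplies the hypothesis of Theorem 3.

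In case (b), regard the angle as a smooth function on the surface swept out by the contact line in space–time. Either it is constant near $(x_0,t_0)$, or its differential is nonzero on open sets arbitrarily close to that point. In both situations, irrational multiples of $\pi$ occur densely in open sets arbitrarily close to $(x_0,t_0)$. By Proposition 8(i) and continuity, $w$ and $\nabla q$ vanish to infinite order on these sets. Theorem 3 gives the conclusion at a sequence of times tending to $t_0$, and continuity gives it at $t_0$. ∎

**Proof of Theorem 2.** By the a priori bound, we may assume that $\varepsilon$ is small.

*Stage one: the data are small with all derivatives.* Since the contact is oblique, the wall is locally a graph over $\Pi$. From every nearby fluid point of $\Pi$, a normal segment of fixed length therefore stays in the fluid. Taylor's formula on segments of length $r=\min(b,\varepsilon^{2/5})$ gives, near $(x_0,t_0)$,

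$$\|w_\parallel\|_{L^2(\Pi)}+\|\partial_zw_\parallel\|_{L^2(\Pi)}\le C(r^{-3/2}b^{3/2}\varepsilon+r)\le C\varepsilon^{2/5}.$$

Suppose that $h$ is Gevrey-bounded on a box of dimension at most four and that $\|h\|_{L^2}\le\delta^2$. Taylor's formula of order $2n+2$ and Markov's polynomial inequality on a cube of side $r$ give

$$|\partial^nh|\le(n+2)^{C(n+1)}(r^{-n-2}\delta^2+r^{n+2}).$$

Taking $r=c\delta^{1/(n+2)}$ shows that $h$ is $\delta$-small. Thus $\mathcal R$, the wall misfit, and the two traces above are $\varepsilon^{1/5}$-small near $(x_0,t_0)$.

Subtract from $w$ the extension (5) of the wall misfit. The corrected pair has $w=0$ on the wall, remains Gevrey-bounded, and solves Eq. (3) with $\varepsilon^{1/5}$-small source and traces.

*Stage two: the error is small on a shrinking patch.* Choose a smooth contact path $x_0(t)$ and normalize $q(x_0(t),t)=0$. Proposition 8(ii) applies uniformly along this path for $t$ near $t_0$. Put $\ell=\log(1/\varepsilon)$ and $n=\lfloor c\ell/\log\ell\rfloor$, with $c$ small. For $|x-x_0(t)|\le\ell^{-s-1}$, Taylor's formula in flattened coordinates gives

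$$|U|+|\nabla U|\le e^{-\ell/5}n^{Cn}+(Cn^s\ell^{-s-1})^n\le e^{-c'\ell}.$$

*Stage three: propagation.* Fix $\gamma'\in(\gamma,1)$. Apply Proposition 6 with $\sigma=s+2$ and with a small multiple of $\ell$ in place of $\ell$. It gives $[U]_{\mathcal O}\le C\exp(-c\ell^{\gamma'})$, and the same bound holds after the extension is restored.

On compact subsets of $\mathcal Q$, both $\mathcal R$ and $\operatorname{div}\mathcal R$ are $O(\varepsilon^{1/5})$ by the interpolation in stage one. Proposition 5 therefore carries the bound to a space–time neighborhood of $K\times\{t_0\}$, with a smaller $c$. Interpolation converts it to a pointwise bound, and $\gamma<\gamma'$ gives Eq. (2). ∎

## Appendix A. The three-cylinder inequality

### A.1. Local regularity

Let $\|(v,P)\|_{X(E)}$ be the $L^2(E)$ norm of $(v,\nabla v,\nabla^2v,\partial_tv,P,\nabla P)$. The following estimate is of a known type [11]. We include the argument for moving walls.

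**Lemma A1.** *Let $\|g\|_{C^3}\le M$. Suppose that $\operatorname{div}v=0$, that $v=0$ on the wall, and that $|\partial_tv-\Delta v+\nabla P|\le M(|v|+|\nabla v|)+F$ in the $h$-neighborhood $E_h$ of a set $E$, where $h\le1$. Then*

$$\|(v,P)\|_{X(E)}\le Ch^{-2}\|(v,P,F)\|_{L^2(E_h)}.$$

*Proof.* By covering and parabolic scaling, it suffices to treat nested cylinders of unit size. Testing with $\chi^2v$, where $\chi$ is a cutoff, bounds $\nabla v$ on a smaller cylinder.

The derivative $D_t=\partial_t+g_t\partial_3$ is tangent to the wall. Hence $D_tv=0$ there, and $|\operatorname{div}D_tv|\le C|\nabla v|$. Test with $\chi^2D_tv$ for a new cutoff. The term $\frac12\chi^2D_t|\nabla v|^2$ integrates by parts without a boundary contribution, and we obtain

$$\|\chi D_tv\|\le C\|(v,\nabla v,P,F)\|_{L^2(\operatorname{supp}\chi)}.$$

Finally, move $\partial_tv$ to the right side and apply the local stationary Stokes estimate at each time [14, Sections IV.4–IV.5]. It bounds $\|v\|_{H^2}+\|P\|_{H^1}$ by the $L^2$ norms of the force, $v$, $\nabla v$, and $P$ on a larger set, both in the interior and up to a $C^2$ no-slip wall. ∎

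### A.2. A half-space estimate with two weights

**Lemma A2.** *Let $a'\in\mathbb R^2$, $|a'|\le M$, and $\theta>0$. Let $(W,P)$ be smooth with compact support in $\{y_3\ge0\}\times\mathbb R$. Put $F=\partial_tW-\Delta W+\nabla P$ and $G=\operatorname{div}W$, and suppose that $W$ and $G$ vanish at $y_3=0$. Then*

$$\|e^{a'\cdot y'-\theta y_3}(W,P)\|_{L^2}\le C(M,\theta)\,\|e^{a'\cdot y'+\theta y_3}(F,G,\nabla G,\partial_tG)\|_{L^2}.$$

*Proof. Stage one: reduction to one variable.* Take the Fourier transform in $(y',t)$ at the frequencies $\zeta=\xi+ia'$ and $\sigma\in\mathbb R$. Write $y=y_3$, $D=\partial_y$, $\langle\xi\rangle=1+|\xi|$, and $\|h\|_\pm=\|e^{\pm\theta y}h\|_{L^2(0,\infty)}$. By Plancherel's theorem, it suffices to show

$$\|(W,P)\|_-\lesssim\mathcal D:=\|F\|_++\|DG\|_++(\langle\xi\rangle+|\sigma|)\|G\|_+,$$

uniformly in $(\xi,\sigma)$.

Choose $\lambda,\mu$ with nonnegative real parts such that $\lambda^2=\zeta\cdot\zeta$ and $\mu^2=\lambda^2+i\sigma$. The system becomes

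$$(\mu^2-D^2)W+(i\zeta,D)P=F,\qquad i\zeta\cdot W'+DW_3=G.$$

For $\beta\in\{\lambda,\mu\}$ we have $\operatorname{Re}(\beta^2)=|\xi|^2-|a'|^2$, and hence $\langle\xi\rangle+|\beta|\lesssim\operatorname{Re}\beta+\theta$. For any $\beta$ with $c_\beta=\operatorname{Re}\beta+\theta>0$, integration by parts gives, for compactly supported $h$,

$$c_\beta\|h\|_+\le\|(D-\beta)h\|_+,\qquad
c_\beta\|h\|_-\lesssim\|(D+\beta)h\|_-+c_\beta^{1/2}|h(0)|. \tag{A1}$$

Composing these inequalities yields

$$c_\mu^2\|h\|_-\lesssim\|(\mu^2-D^2)h\|_+\qquad\text{if }h(0)=0. \tag{A2}$$

Set $\tilde P=P-G$ and $H=(D+\lambda)\tilde P-F_3$. The divergence of the momentum equation reads

$$(D-\lambda)H=i\zeta\cdot F'+\lambda F_3-i\sigma G.$$

Therefore $\|H\|_+\lesssim\mathcal D$ and $\|DH\|_+\lesssim\langle\xi\rangle\mathcal D$. In particular, $|H(0)|\lesssim\langle\xi\rangle^{1/2}\mathcal D$.

*Stage two: the case $|\lambda|\le\theta/2$.* Here $\xi$ is bounded. The first inequality in (A1), with $\beta=-\lambda$, gives $\|P\|_++\|DP\|_+\lesssim\mathcal D$. Equation (A2) then bounds $W$. From now on $|\lambda|>\theta/2$, so that $|\lambda|\asymp\langle\xi\rangle$.

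*Stage three: the pressure.* The third momentum equation is

$$(D^2-\mu^2)W_3=H-\lambda\tilde P+DG,\qquad W_3(0)=DW_3(0)=0. \tag{A3}$$

Integrate this equation and the definition of $H$ against $e^{-\mu y}$, and eliminate $\int e^{-\mu y}\tilde P$. The result is

$$\lambda\tilde P(0)=\int_0^\infty e^{-\mu y}\bigl(\mu H-\lambda F_3+\mu(\mu+\lambda)G\bigr)\,dy.$$

We have $|\int e^{-\mu y}h|\lesssim c_\mu^{-1/2}\|h\|_+$ and $\int\mu e^{-\mu y}H=H(0)+\int e^{-\mu y}DH$. Since $c_\mu^2\lesssim\langle\xi\rangle^2+|\sigma|$, each of the three terms is $O(\langle\xi\rangle^{1/2}\mathcal D)$. Thus $|\tilde P(0)|\lesssim\mathcal D$, and (A1) gives $\|P\|_-\lesssim\mathcal D$.

*Stage four: the velocity.* Put $V=(D+\mu)(D+\lambda)W_3$ and $J=H+(D+\lambda)G$. Applying $D+\lambda$ to (A3) gives

$$(D-\mu)(V-J)=\mu J-\lambda F_3.$$

Hence $\|V\|_+\lesssim\mathcal D$. Two uses of the second inequality in (A1), with zero initial values, give $\|W_3\|_-+\|DW_3\|_-\lesssim\mathcal D$. The divergence equation then gives $\|\zeta\cdot W'\|_-\lesssim\mathcal D$.

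With $\zeta^\perp=(-\zeta_2,\zeta_1)$, the equation for $\zeta^\perp\cdot W'$ contains no pressure, so (A2) gives the same bound for this component. The identity $\lambda^2W'=(\zeta\cdot W')\zeta+(\zeta^\perp\cdot W')\zeta^\perp$ completes the proof. ∎

### A.3. Weighted solutions do not concentrate at the wall

For a smooth weight $\varphi$, write $[U]_{E,\tau}=\|e^{\tau\varphi}(|U|+|\nabla U|)\|_{L^2(E)}$.

**Lemma A3.** *Let $E$ be compact and let $E'$ be a compact neighborhood of $E$. Suppose that $\|g\|_{C^4}\le M$ and that $\partial_\nu\varphi\ge c_0>0$ on the wall in $E'$, where $\nu$ points into the fluid. Put $L=E\cap\{x_3-g\le2/\tau\}$. For large $\tau$, every $\delta$-solution in $E'$ satisfies*

$$[U]_{L,\tau}\le C\tau^{-2}[U]_{E',\tau}+C\delta\,e^{\tau(1+\max_{E'}\varphi)}.$$

*Proof. Stage one: magnification.* Fix a wall point $(x_*,t_*)$ within distance $2/\tau$ of $E$, and rotate so that its normal is $e_3$. Rescale about it with $r=1/\tau$, flatten the wall, and call the resulting pair $(W,P)$. Let

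$$R=\tau^{1/4},\qquad B_\rho=\{|y_1|,|y_2|,|t|<\rho,\ 0<y_3<\rho\}.$$

On $B_R$, the rescaled wall has height $O(R^2/\tau)$, and its derivatives of orders one to three are $O(R/\tau)$. Therefore $\operatorname{div}W=0$, $W=0$ at $y_3=0$, and

$$|\partial_tW-\Delta W+\nabla P|\le CR^{-1}|(W,\nabla W,\nabla^2W,\partial_tW,\nabla P)|+C\delta.$$

Moreover, $e^{\tau(\varphi-\varphi(x_*,t_*))}\asymp e^{a\cdot y}$ on $B_R$, where $a=\nabla\varphi(x_*,t_*)$ and $a_3\ge c_0$.

*Stage two: one power of $R$ is gained.* Fix an integer $N\ge2$, put $\theta=c_0/(2N-1)$, and define

$$n(\rho)=\|e^{a'\cdot y'-\theta y_3}(W,P)\|_{L^2(B_\rho)}.$$

For $4^{-N}R\le\rho\le R/4$, apply Lemma A2 to $\chi(W,P)$, where $\chi=1$ on $B_\rho$ and $\chi=0$ outside $\overline{B_{2\rho}}$. The derivatives of $\chi$ are $O(R^{-1})$, and $G=\nabla\chi\cdot W$ vanishes on the wall. Lemma A1, applied on unit cubes before flattening, removes the derivatives from the right side, since the weight varies by a bounded factor on each cube. We obtain

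$$n(\rho)\le CR^{-1}\|e^{a'\cdot y'+\theta y_3}(W,P)\|_{L^2(B_{4\rho})}+e^{CR}\delta.$$

*Stage three: the gain is iterated.* Let $\mathcal N=\|e^{a\cdot y}(W,P)\|_{L^2(B_R)}+e^{(C+1)R}\delta$, which we may assume positive. Since $\theta=-(1-1/N)\theta+c_0/N$, Hölder's inequality gives

$$\frac{n(\rho)}{\mathcal N}\le CR^{-1}\Bigl(\frac{n(4\rho)}{\mathcal N}\Bigr)^{1-1/N}+e^{-R}.$$

Start from $n(R)\le\mathcal N$ and iterate $N$ times. Because $\sum_{j<N}(1-1/N)^j\ge N/2$, we find $n(4^{-N}R)\le C_NR^{-N/2}\mathcal N$. Lemma A1 gives the same bound for $[(W,P)]_{B_4}$.

The layer $L$ is covered by $O(\tau^4)$ such boxes. Returning to the original variables and summing costs a power of $\tau$ that does not depend on $N$. A sufficiently large $N$ proves the lemma. ∎

### A.4. Proofs of Propositions 4 and 5

*Stage one: the weight.* Set

$$\varphi=(1-t^2)|x|^{-\kappa}\Bigl(1+\beta\frac{x_3}{|x|}\Bigr),\qquad m=\Bigl(\kappa+\frac{\kappa^2}2\Bigr)(1-t^2)|x|^{-\kappa-2}.$$

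The Hessian of $|x|^{-\kappa}$ has radial eigenvalue $(\kappa+\kappa^2)|x|^{-\kappa-2}$ and tangential eigenvalues $-\kappa|x|^{-\kappa-2}$. Thus, for $\beta=0$, $x\ne0$, and $|t|<1$,

$$\nabla^2\varphi+mI>0,\qquad(\nabla^2\varphi-mI)(\nabla\varphi,\nabla\varphi)>0. \tag{A4}$$

By homogeneity, these inequalities persist for some $\beta=\beta(\kappa)\in(0,1/10]$, which we fix. On the wall,

$$\partial_\nu\varphi=(1-t^2)|x|^{-\kappa-1}(\beta+O(c_\kappa)).$$

This is positive when $c_\kappa$ is small.

*Stage two: the interior Carleman estimate.* We recall the classical calculation [15]. Let $h$ be supported in a fixed compact subset of $\{x\ne0,\ |t|<1\}$, let $\iota\in\{0,1\}$, and put $v=e^{\tau\varphi}h$. Then $e^{\tau\varphi}(\Delta-\iota\partial_t)h=Sv+Av$, where

$$S=\Delta+\tau^2|\nabla\varphi|^2+\iota\tau\varphi_t,\qquad A=-2\tau\nabla\varphi\cdot\nabla-\tau\Delta\varphi-\iota\partial_t.$$

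Integration by parts gives

$$\begin{aligned}2\langle Sv,Av\rangle-4\tau\langle Sv,mv\rangle={}&4\tau\int(\nabla^2\varphi+mI)(\nabla v,\nabla v)\\&+4\tau^3\int(\nabla^2\varphi-mI)(\nabla\varphi,\nabla\varphi)\,v^2+O(\tau^2)\|v\|^2.\end{aligned}$$

The left side is at most $\|Sv+Av\|^2+C\tau^2\|v\|^2$. By (A4), for large $\tau$,

$$\tau^{1/2}\|e^{\tau\varphi}(|h|+|\nabla h|)\|\le C\|e^{\tau\varphi}(\Delta-\iota\partial_t)h\|. \tag{A5}$$

*Stage three: removal of the wall.* Choose a cutoff $\chi$ that equals one on $E_0$ and is supported in $E$, where

$$E_0=\{\varphi\ge3,\ |x|\ge\rho_0/2\},\qquad E=\{\varphi\ge2,\ |x|\ge\rho_0/3\}.$$

Let $E'$ be a compact neighborhood of $E$ in $Z(1,1)\cap\{|x|>\rho_0/4\}$. Then $\varphi<53$ on $E'$, and $\varphi>4$ on $Z(\rho_1,1/2)$ away from $x=0$. Put

$$\epsilon=[U]_{Z(\rho_0,1)}+\delta,\qquad\mathcal E=e^{3\tau}+e^{54\tau}\epsilon.$$

The definition of $E_0$ and Lemma A3 give, respectively,

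$$[U]_{E'\setminus E_0,\tau}\le C\mathcal E,\qquad[U]_{L,\tau}\le C\tau^{-2}[U]_{E',\tau}+C\mathcal E.$$

Multiply $\chi U$ by a further cutoff that vanishes for $x_3-g\le1/\tau$ and equals one for $x_3-g\ge2/\tau$. Apply (A5) with $\iota=1$ to the velocity and with $\iota=0$ to the pressure. Treating $\nabla q$ as a lower-order term in Eq. (4), we obtain

$$\tau^{1/2}[U]_{E_0\setminus L,\tau}\le C[U]_{E',\tau}+C\tau^2\bigl([U]_{L,\tau}+\mathcal E\bigr).$$

Together, the three bounds give $[U]_{E',\tau}\le C\tau^{-1/2}[U]_{E',\tau}+C\tau^2\mathcal E$. The first term is absorbed for large $\tau$. Consequently,

$$[U]_{Z(\rho_1,1/2)}\le C\tau^2(e^{-\tau}+e^{50\tau}\epsilon).$$

For small $\epsilon>0$ take $\tau=\log(1/\epsilon)/51$, and for $\epsilon=0$ let $\tau\to\infty$. For the remaining values use the a priori bound. This proves Proposition 4.

*Stage four: the interior.* Without a wall, the same argument needs neither the second cutoff nor Lemma A3. It uses only the hypotheses of Proposition 5 and gives the same inequality with $\|F\|_{L^2}$ in place of $\delta$. Apply it at a small scale $r$ along chains of balls from $D_0$ to the points of the compact set. Each chain has $O(1/r)$ steps, and each step requires $O(r^2)$ additional time. All cylinders therefore lie in $D\times I$ when $r$ is small. This proves Proposition 5. ∎

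## Appendix B. Tangential regularity

**Proof of Proposition 7.** Let $s$ be a common Gevrey order of $g$ and $u_\Sigma$. Flatten the wall and subtract the extension (5) of the wall velocity. The resulting pair $(V,P)$ has $\operatorname{div}V=0$ and $V=0$ at $y_3=0$. The transported Stokes operator applied to $(V,P)$ equals a sum of terms of the forms

$$c,\qquad cV,\qquad c\nabla V,\qquad cVV,\qquad cV\nabla V.$$

All coefficients, including those of the operator, are Gevrey of order $s$.

Let $E_k$ be the half-box of radius $r(1+1/(k+1))$ about the wall point, with $r$ small and fixed. Put

$$N_k=1+\max_{n\le k}\|\partial_{y'}^n(V,P)\|_{X(E_k)}.$$

These numbers are finite because the flow is smooth. Tangential differentiation preserves the divergence and wall conditions. After undoing the flattening, Lemma A1 therefore applies to $\partial_{y'}^k(V,P)$ with $h\asymp k^{-2}$.

The velocity part of the $X$ norm controls $V$ in $L^\infty_tL^6_y$ and $\nabla V$ in $L^2_tL^3_y$. A quadratic term carrying $j$ and $l$ derivatives is thus bounded in $L^2$ by $CN_jN_l$. If all $k$ derivatives fall on one factor $V$ or $\nabla V$, the other factors are bounded, and the term is at most $CN_{k-1}$. Leibniz's rule, which also covers the commutators with the Stokes operator, gives

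$$N_k\le Ck^4\Bigl(N_{k-1}+\sum_{\substack{i+j+l=k\\ j,l<k}}\frac{k!}{i!\,j!\,l!}\,C_0^i\,i!^s\,N_jN_l\Bigr).$$

Set $\sigma=s+7$, and suppose that $N_j\le A^jj!^\sigma$ for $1\le j<k$, where $A\ge\max(C_0,1)$. Except when $i=k$, the multinomial coefficient is at least $k$. Every term in the parentheses is therefore at most $Ck^{s-\sigma}A^kk!^\sigma$. There are $O(k^2)$ terms, so

$$N_k\le Ck^{-1}A^kk!^\sigma,$$

with $C$ independent of $A$. The induction closes for $k\ge C$, and a large $A$ covers the finitely many smaller values.

The trace theorem and Sobolev embedding in $y'$ now give the stated bound. They cost a fixed number of derivatives, which is absorbed in $C^{n+1}$. ∎

## Appendix C. Taylor series at the contact line

**Proof of Proposition 8.** *Stage one: a planar problem.* Use polar coordinates $(r,\theta)$ for $X\in\mathbb R^2$. The plane is the line $\theta=0$, the wall is the line $\theta=\alpha$, and $z=X_2$.

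Let $v$, with values in $\mathbb R^2$, and the scalar $\omega$ be homogeneous polynomials of degree $k$. Let $P$ be homogeneous of degree $k-1$, with $P=0$ for $k\le1$. Let $\Gamma$ be a constant, with $\Gamma=0$ unless $k=2$. The *data* of this quadruple are

$$-\Delta v+\nabla P,\quad\operatorname{div}v,\quad-\Delta\omega+\Gamma,\quad(v,\omega)|_{\rm wall},\quad(v_1,\omega,\partial_zv_1,\partial_z\omega)|_{\rm plane}.$$

Measure polynomials by the sum of the moduli of their coefficients in $\zeta=X_1+iX_2$ and $\bar\zeta$. We claim that, uniformly on compact sets of oblique angles,

$$\|(v,\omega,P,\Gamma)\|\le(k+2)^C\,\|\text{data}\|. \tag{C1}$$

First let $k\ge2$, and consider a biharmonic stream function $\psi=r^{k+1}\phi(\theta)$, with $v=\nabla^\perp\psi$. The function $\phi$ is a combination of $\cos(k\pm1)\theta$ and $\sin(k\pm1)\theta$. Its plane data are $\phi'(0)$ and $\phi''(0)+(k+1)\phi(0)$. They vanish exactly on the span of

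$$\begin{aligned}\phi_e&=(k-3)\cos(k+1)\theta-(k+1)\cos(k-1)\theta,\\ \phi_o&=(k-1)\sin(k+1)\theta-(k+1)\sin(k-1)\theta.\end{aligned}$$

Its wall data are $\phi(\alpha)$ and $\phi'(\alpha)$, up to nonzero factors polynomial in $k$. Direct expansion gives

$$(\phi_e\phi_o'-\phi_e'\phi_o)(\alpha)=4(k+1)\bigl(\sin^2k\alpha+k(k-2)\sin^2\alpha\bigr). \tag{C2}$$

This is bounded below for $k\ge3$. For $k=2$ it equals $12\sin^22\alpha$, which is positive at oblique angles. The resulting $4\times4$ system has polynomially bounded entries and a determinant bounded below, so its inverse is polynomially bounded in $k$.

For $k\ge3$, we reduce to this case using the bounded right inverse

$$\Delta^{-1}(\zeta^i\bar\zeta^j)=\frac{\zeta^{i+1}\bar\zeta^{j+1}}{4(i+1)(j+1)}.$$

Let $F=-\Delta v+\nabla P$. Subtracting $\nabla\Delta^{-1}\operatorname{div}v-\nabla^\perp\Delta^{-2}\operatorname{curl}F$ from $v$ leaves a field with a biharmonic stream function. This bounds $v$, and $\nabla P=F+\Delta v$ bounds $P$. Similarly, $\omega-\Delta^{-1}\Delta\omega=r^k(A\cos k\theta+B\sin k\theta)$, whose plane data are $A$ and $kB$. This proves (C1) for $k\ge3$.

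For $k\le2$, injectivity suffices. With zero data, $\omega$ is divisible by $z^2$ and by the linear form defining the wall. Hence $\omega=0$ and $\Gamma=0$. For $k=2$, Eq. (C2) gives $v=0$, and then $P=0$. For $k=1$, $v$ is a linear shear parallel to the wall, and its first component on the plane is proportional to $\sin\alpha\cos\alpha$, so $v=0$. For $k=0$, the wall condition gives $v=0$. This proves the claim.

The data of Theorem 1(b) also give injectivity. There $\Gamma=0$, and $v$ and $\omega$ vanish on both lines. For $k\ge1$, the harmonic polynomial $\omega$ vanishes because $\sin k\alpha\ne0$. For $k\ge2$, the admissible $\phi$ are spanned by $\sin\theta\sin k\theta$ and $k\sin\theta\cos k\theta-\cos\theta\sin k\theta$. Their Wronskian at $\alpha$ is $\sin^2k\alpha-k^2\sin^2\alpha<0$, so $v=0$. For $k\le1$, vanishing on two distinct lines already forces $v=0$ and $\omega=0$.

*Stage two: reduction to the planar problem.* Center coordinates at the given space–time point. Let $e$ be the unit tangent to the contact line there, and put $Y=(e\cdot x,t)$. Choose $X_1,X_2$ as linear combinations of $z$ and $x_3-g$ so that the plane and wall become the two lines of stage one, and $\nabla X_1,\nabla X_2,e$ are orthonormal at the point. Write $w=(v,\omega)$ in this fixed frame.

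Split $q=q^0(Y)+P$, with $P=0$ at $X=0$. Then $\nabla q^0=\Gamma e$, where $\Gamma=\partial q^0/\partial Y_1$. In case (b), $\Gamma=0$ by hypothesis.

Give each $X_i$ weight two and each $Y_i$ weight one. Let $T_m$ collect the Taylor terms of weight $m$ in $w$, of weight $m-2$ in $P$, and of weight $m-4$ in $\Gamma$. The operators act on weights as follows:

- The Laplacian is $\Delta_X$ plus terms that lower weight by at most three.
- The gradient is $(\nabla_X,0)$ plus terms that lower weight by at most one.
- The time derivative and the convective terms lower weight by at most two.

Extract weight $m-4$ from the momentum equation, weight $m-2$ from the divergence and the $\partial_z$ traces, and weight $m$ from the other traces. For each monomial in $Y$, the result is the planar problem for its coefficient in $T_m$. The data consist of Taylor terms of $f$ and of the measured traces, together with terms linear in $T_0,\dots,T_{m-1}$.

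In part (i), injectivity and induction give $T_m=0$ for every $m$. Hence $w$ and $\nabla q$ vanish to infinite order.

*Stage three: growth of the coefficients.* In part (ii), extend the coefficient norm to polynomials in $(\zeta,\bar\zeta,Y)$. It is submultiplicative, and each differentiation costs at most $Cm$. The coordinates are Gevrey, so the terms of weight at most $j$ in any coefficient of the equations have norm at most $(j+2)^{Cj}$ for $j\ge1$. Equation (C1) therefore gives

$$\|T_m\|\le(m+2)^C\Bigl(\delta(m+2)^{C(m+1)}+\sum_{j=1}^m(j+2)^{Cj}\|T_{m-j}\|\Bigr).$$

Take $C'=2C+2$. Since $\sum_{j\ge1}(m+2)^{-2j}\le1/3$, induction yields $\|T_m\|\le\delta(m+2)^{C'(m+1)}$. A derivative of order $n$ of $w$ or $\nabla q$ involves only $m\le2n+4$. Both fields are therefore $\delta$-small at the point. ∎
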